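# Can a Common Prior Replace the Ambiguity Set of a Distributionally Robust Game?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distributionally robust game, each player minimizes a worst-case CVaR over all payoff distributions with a given polyhedral support, a given mean, and mean absolute deviation at most $s$. We ask whether players with the same risk levels and one known distribution could behave identically. For every finite set of risk levels they could: a finitely supported prior, in general outside the ambiguity set, gives the same best responses and equilibria. We then determine how many levels one prior can serve. Suppose that the support contains an $\ell_1$-ball of radius greater than $s$ around the mean, and that some player has at least three actions. Let $J$ be an interval of risk levels on which this ball makes the support constraint inactive. The largest number of levels in $J$ served by a prior of payoff range at most $R$ is within $2$ of $\sqrt{4R|J|/(sd)}$, where $d$ is the number of action profiles. No prior of any range serves all of $J$ with error below $s|J|/48$. For box supports and at least three actions per player, we characterize when one prior serves every level. The inspection game illustrates both phenomena.

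## 1 INTRODUCTION

Finite games have been studied under progressively weaker assumptions on what the players know. Nash (1951) takes the payoffs as known. Harsanyi (1967) replaces them by a common prior, and Aghassi and Bertsimas (2006) replace the prior by an uncertainty set.

Loizou (2016) introduced distributionally robust games (DRG) with risk-averse players. This model departs from a Bayesian game in two ways. The prior becomes an ambiguity set, and the expectation becomes a Conditional Value at Risk (CVaR) at a personal risk level. Loizou recovers the three earlier models by making all players risk neutral. More recently, Gangwani and Sinha (2026) studied games with one nominal distribution and coherent risk measures, including CVaR, as a subclass of distributionally robust games.

In this paper we ask whether the first departure adds anything once the second has been made. If players are risk averse anyway, can their equilibria reveal that they face an ambiguity set and not a single distribution?

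The answer depends on how many risk levels are observed. For finitely many levels, every DRG with Loizou's support, mean and deviation constraints is strategically equivalent to a game with one common prior and the same CVaR players (Theorem 3.3). When the support is wide and some player has three or more actions, the number of levels that a prior can serve grows as the square root of its range. We determine this number up to an additive error of two (Theorem 4.1). In the same setting, an interval of levels cannot be served even approximately (Theorem 4.2).

The closest earlier work is of two kinds. Bertsimas and Brown (2009) and Natarajan et al. (2009) translate between uncertainty sets and risk measures, and Liu (2026) uses risk measures to reconcile inconsistent beliefs with a common prior. There the risk measure may be chosen, whereas here it is prescribed and only the distribution is free. For a scalar uncertainty, one distribution can reproduce a robust model at all levels at once. See Ben-Tal and Hochman (1972) for mean absolute deviation and Das et al. (2021) for variance. Our results show where this stops being true in games.

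We also use ideas from convex geometry. CVaR describes sections of a zonoid (Koshevoy and Mosler, 1997), and Lemma A.3 expresses the central symmetry of the faces of zonoids (Bolker, 1969). The threshold in Proposition 5.2 parallels the classical one for isometric embeddings into $L_1$ (Dor, 1976). Its proof adapts the second derivative test (Koldobsky, 2005) to the positive orthant.

Section 2 fixes notation. Section 3 constructs the common prior, and Section 4 counts the levels that one prior can serve. Section 5 treats special ambiguity sets, Section 6 gives an example, and Section 7 concludes. The proofs are in the appendix.

## 2 NOTATION AND DEFINITIONS

There are $N\ge2$ players. Player $i$ has $a_i\ge2$ actions, a mixed strategy $x^i$ in the simplex $S_{a_i}$, and a risk level $\varepsilon_i\in(0,1]$. Let $d=\prod_i a_i$, and let $p(x)\in\mathbb R^d$ be the distribution on action profiles induced by $x=(x^1,\dots,x^N)$. We write $e_j$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $\bar z$ for the average of the coordinates of $z$.

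The uncertain payoff array $\tilde P$ is identified with a vector in $\mathbb R^{Nd}$. The ambiguity set is that of Loizou (2016):
$$\mathcal F=\{Q:\ Q[\tilde P\in\mathcal U]=1,\ \ \mathbb E_Q\tilde P=m,\ \ \mathbb E_Q\|\tilde P-m\|_1\le s\}.\tag{1}$$
Here $\mathcal U$ is a bounded polyhedron containing $m$, and $s>0$. We put $\sigma=s/2$ and $\tilde z=m-\tilde P$. The blocks of $m$ and $\tilde z$ that belong to player $i$ are $m^i,\tilde z^i\in\mathbb R^d$.

For an integrable loss $L$, write $T_\varepsilon(L)=\varepsilon\,\mathrm{CVaR}_\varepsilon(L)$. We use the standard formulas (see Rockafellar and Uryasev, 2002)
$$T_\varepsilon(L)=\max_{0\le\phi\le1,\ \mathbb E\phi=\varepsilon}\mathbb E[\phi L],\qquad \mathbb E(L-\zeta)^+=\max_{0\le\varepsilon\le1}\{T_\varepsilon(L)-\varepsilon\zeta\}.\tag{2}$$
The function $T_\varepsilon(L)$ is concave in $\varepsilon$.

For $0<\varepsilon<1$, call a maximizing $\phi$ a *tail*. Call $q$ a *threshold* if $\Pr[L>q]\le\varepsilon\le\Pr[L\ge q]$. Given any threshold $q$, a feasible $\phi$ is a tail exactly when $\phi=1$ on $\{L>q\}$ and $\phi=0$ on $\{L<q\}$, almost surely. Hence, if two different tails exist, the threshold $q$ is unique and they differ only on $\{L=q\}$. Thresholds do not increase as $\varepsilon$ increases.

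Define
$$G_i^Q(\varepsilon,x)=T_\varepsilon\big(p(x)^\top\tilde z^i\big)\ \text{ under }Q,\qquad G_i^{\mathcal F}(\varepsilon,x)=\sup_{Q\in\mathcal F}G_i^Q(\varepsilon,x).$$
In the DRG, player $i$ minimizes the worst-case CVaR of her loss, which is
$$-p(x)^\top m^i+G_i^{\mathcal F}(\varepsilon_i,x)/\varepsilon_i .$$
An equilibrium is a profile of mutual best responses.

## 3 THE COMMON-PRIOR MODEL

A *prior* is any distribution $Q$ of $\tilde P$ with a finite first moment. It need not belong to $\mathcal F$. The *common-prior game* is obtained by replacing $\mathcal F$ with $\{Q\}$ and keeping the risk levels.

**Definition 3.1.** A prior $Q$ *imitates* $\mathcal F$ at level $\varepsilon$ if, for every player $i$, the difference $G_i^Q(\varepsilon,x)-G_i^{\mathcal F}(\varepsilon,x)$ does not depend on $x^i$.

### 3.1 Imitation and Equilibria

A *subsidy* pays each player a known amount that depends only on her own action. Imitation means that no subsidy makes the equilibria of the two games differ.

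**Proposition 3.1.** *If $Q$ imitates $\mathcal F$ at $\varepsilon_1,\dots,\varepsilon_N$, then the two games have the same best responses and equilibria under every subsidy. Conversely, if all players have level $\varepsilon$ and the equilibrium sets agree under every subsidy, then $Q$ imitates $\mathcal F$ at $\varepsilon$.*

### 3.2 Finitely Many Risk Levels

The usual reduction to two-point distributions gives the worst case explicitly.

**Lemma 3.2.** *Let $K=m-\mathcal U$. For $0<\varepsilon<1$,*
$$G_i^{\mathcal F}(\varepsilon,x)=\max\{p(x)^\top v^i:\ v\in\varepsilon K,\ -v\in(1-\varepsilon)K,\ \|v\|_1\le\sigma\}.$$
*The same holds with any other norm used both here and in (1).*

We say that $\mathcal U$ is a *box* if it is given by $-\beta^i_c\le\tilde z^i_c\le\alpha^i_c$ for all players $i$ and action profiles $c$, where $\alpha^i_c,\beta^i_c>0$. In this case put $w^i_c(\varepsilon)=\min\{\varepsilon\alpha^i_c,(1-\varepsilon)\beta^i_c\}$. Since $p(x)\ge0$, the lemma gives
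$$G_i^{\mathcal F}(\varepsilon,x)=\max\{p(x)^\top v:\ 0\le v\le w^i(\varepsilon),\ \mathbf 1^\top v\le\sigma\}.\tag{3}$$

**Theorem 3.3.** *For every ambiguity set (1) and every set of $k$ risk levels in $(0,1]$, there is a finitely supported prior with mean $m$ that imitates $\mathcal F$ at all of them. If $\mathcal U$ is a box, $Nk(d+1)+1$ support points suffice.*

Thus every DRG with ambiguity set (1) has exactly the equilibria of a common-prior game with the same risk levels. The prior uses shocks that move all payoffs of a player by the same amount. They arrange the states so that each of the $k$ quantiles falls in its own group of states, whatever strategies are played. That group then reproduces the worst case at its level.

## 4 HOW MANY RISK LEVELS CAN ONE PRIOR IMITATE?

**Assumption W (wide support).** *$\mathcal U$ contains the $\ell_1$-ball of some radius $\rho>s$ around $m$, and $J$ is a closed subinterval of $[s/(2\rho),\,1-s/(2\rho)]$ of length $|J|>0$.*

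If $m$ is interior to $\mathcal U$, any closed interval of positive length in $(0,1)$ qualifies once $s$ is small enough. Under Assumption W, Lemma 3.2 gives
$$G_i^{\mathcal F}(\varepsilon,x)=\sigma\|p(x)\|_\infty=\sigma\prod_{j=1}^N\|x^j\|_\infty\qquad(\varepsilon\in J).\tag{4}$$

The *range* of a prior is the largest difference between the essential supremum and the essential infimum of a payoff entry.

**Theorem 4.1.** *Suppose that Assumption W holds and some player has at least three actions.*

1. *Every prior imitates $\mathcal F$ at only finitely many levels in $J$.*
2. *Let $k^*(R)$ be the largest number of levels in $J$ at which a prior of range at most $R$ imitates $\mathcal F$. Then, for every $R\ge0$,*
$$\left|\,k^*(R)-\sqrt{\frac{4R|J|}{sd}}\,\right|\le2 .$$
3. *A prior that imitates $\mathcal F$ at $k$ levels in $J$ has at least $kd$ support points.*

The priors constructed for part 2 have $kd+2$ support points, so part 3 is also sharp up to an additive two. The proof shows that the groups of states used in Theorem 3.3 are unavoidable. Each level needs its own group, and a group of small probability must carry large payoffs.

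Allowing both an error and an unlimited range does not make a whole interval attainable.

**Theorem 4.2.** *Suppose that Assumption W holds and $a_i\ge3$. Let $Q$ be a prior and $\kappa$ any function such that*
$$\left|\frac{G_i^Q(\varepsilon,x)-G_i^{\mathcal F}(\varepsilon,x)}{\varepsilon}-\kappa(\varepsilon,x^{-i})\right|\le\eta\qquad\text{for all }x\text{ and all }\varepsilon\in J .$$
*Then $\eta\ge s|J|/48$.*

## 5 SPECIAL AMBIGUITY SETS

For box supports we can decide when one prior serves all levels, without Assumption W.

**Proposition 5.1.** *Let $\mathcal U$ be a box and let every player have at least three actions. Some prior imitates $\mathcal F$ at every level in $(0,1]$ if and only if*
$$\sum_c w^i_c(\varepsilon)\le s/2\qquad\text{for all }i\text{ and all }\varepsilon .$$

By (3), this condition says that the deviation constraint never affects any player's objective.

The next proposition shows that the negative results of Section 4 need three actions, and that they depend on the norm in (1).

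**Proposition 5.2.** *Replace $\ell_1$ by $\ell_r$, $1\le r\le\infty$, in both (1) and Assumption W, and suppose that this assumption holds. Some prior imitates $\mathcal F$ at every level in $J$ if and only if $r\ge2$ or every player has two actions.*

Finally, Theorem 3.3 cannot be restricted to priors in the ambiguity set.

**Proposition 5.3.** *Under Assumption W, a prior that imitates $\mathcal F$ at one level in $J$ satisfies $\mathbb E_Q\|\tilde P-m\|_1\ge Nds/2$. In particular, it is not in $\mathcal F$.*

## 6 ILLUSTRATIVE EXAMPLE

Consider the inspection game with the data of Loizou (2016). The employee chooses the row and the employer chooses the column.

| | Inspect | Do not inspect |
|---|---|---|
| Shirk | $(0,\,-\tilde h)$ | $(15,\,-15)$ |
| Work | $(15-\tilde g,\ \tilde v-15-\tilde h)$ | $(15-\tilde g,\ \tilde v-15)$ |

The vector $(\tilde g,\tilde v,\tilde h)$ lies in $[8,12]\times[16,24]\times[4,6]$ and has mean $(10,20,5)$, and $s=4$. Let $x$ be the probability of working, $y$ the probability of inspecting, and $\lambda=\min\{\varepsilon,1-\varepsilon\}$. Lemma 3.2 gives $G_1^{\mathcal F}=2\lambda x$ and
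$$G_2^{\mathcal F}=\max\{hy+vx:\ |h|\le\lambda,\ |v|\le4\lambda,\ |h|+|v|+|h+v|\le2\}.$$

*One level.* At $\varepsilon=1/2$ we have $G_1^{\mathcal F}=x$ and $G_2^{\mathcal F}=\max\{x,(x+y)/2\}$. Let $Q$ be uniform on the four states
$$(\tilde g,\tilde v,\tilde h)=(12,17,6),\quad(12,19,4),\quad(8,21,6),\quad(8,23,4).$$
The employee's centered loss is $\pm2x$, so $G_1^Q=x$. The employer's centered losses are $3x+y$, $x-y$, $y-x$ and $-3x-y$. Therefore
$$G_2^Q=\tfrac14\big(3x+y+|x-y|\big)=G_2^{\mathcal F}.$$
So $Q$ imitates $\mathcal F$ at level $1/2$. It has the prescribed support and mean, but its mean absolute deviation is $9$.

*All levels.* At $x=y=1/2$, the subgradients of $G_2^{\mathcal F}$ with respect to $y$ form the interval
$$[\max\{0,1-4\lambda\},\ \lambda]\qquad(1/5\le\varepsilon\le4/5).$$
This interval is the single point $1/5$ at both extreme levels and has positive length between them. Under a common prior, Lemma A.3 would force the interval at $\varepsilon=1/2$ to be centered at $1/5$. It equals $[0,1/2]$. Hence no prior imitates this game at all levels.

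## 7 CONCLUSIONS

For the ambiguity set (1), equilibria at finitely many risk levels never distinguish distributional robustness from risk aversion under an unrestricted common prior. For wide supports and a player with at least three actions, the two become distinguishable if the range of the prior is bounded and enough levels are observed, or if a whole interval of levels is observed. Theorem 4.1 gives the exact trade-off between range and number of levels, up to an additive two.

We have not characterized the general polyhedral supports that admit one prior at all levels. Games with private information also remain open.

## APPENDIX

**Proof of Proposition 3.1.** A term that does not depend on $x^i$ does not affect the best responses of player $i$. This gives the first claim.

For the converse, fix $x^{-i}$ and extend the objective of player $i$ by $+\infty$ outside her simplex. The result is a closed convex function whose subdifferential is nonempty throughout the simplex. The subsidies that make $x$ an equilibrium form the product of the $N$ subdifferentials at $x$. If these products agree in the two games, so do their factors. A closed proper convex function is determined by its subdifferential up to a constant (Rockafellar, 1970, Theorem 24.9). ∎

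**Proof of Lemma 3.2.** Let $Q\in\mathcal F$, let $\phi$ be feasible in (2), and put $v=\mathbb E[\phi\tilde z]$. Then $-v=\mathbb E[(1-\phi)\tilde z]$. Convexity gives $v\in\varepsilon K$, $-v\in(1-\varepsilon)K$ and $2\|v\|\le\mathbb E\|\tilde z\|\le s$.

Conversely, given such a $v$, let $\tilde z=v/\varepsilon$ with probability $\varepsilon$, and $\tilde z=-v/(1-\varepsilon)$ otherwise. This distribution is in $\mathcal F$, and the indicator of the first event gives $\mathbb E[\phi\tilde z]=v$. ∎

**Proof of Theorem 3.3.** Every prior with mean $m$ imitates $\mathcal F$ at level $1$. So let the levels be $\theta_1<\dots<\theta_k<1$, and fix a player $i$.

For each $\ell$ we first choose a finitely supported positive measure $\gamma_\ell$ on $\mathbb R^d$, of total mass $|\gamma_\ell|$, and a number $\delta_\ell\in(0,|\gamma_\ell|]$ such that, for all $x$,
$$\max\Big\{\int p(x)^\top z\,d\nu:\ 0\le\nu\le\gamma_\ell,\ |\nu|=\delta_\ell\Big\}=G_i^{\mathcal F}(\theta_\ell,x).\tag{5}$$
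By Lemma 3.2, the right side is the maximum of $p(x)^\top v$ over a finite set of vectors $v$. For any $\lambda>0$ we may put mass $\lambda$ at each point $v/\lambda$ and take $\delta_\ell=\lambda$. For a box, (3) allows us instead to put mass $\lambda w^i_c(\theta_\ell)$ at each of the $d$ points $e_c/\lambda$, with $\delta_\ell=\lambda\min\{\sigma,\mathbf 1^\top w^i(\theta_\ell)\}$.

For small $\lambda$, the intervals $I_\ell=[\theta_\ell-\delta_\ell,\ \theta_\ell-\delta_\ell+|\gamma_\ell|]$ are disjoint and lie in $(0,1)$. They divide $[0,1]$ into $2k+1$ pieces. Define a step function $f:[0,1]\to\mathbb R^d$ as follows.

- On the first piece, $f=0$.
- On $I_\ell$, the image of Lebesgue measure under $f$ is $\gamma_\ell$.
- On the piece after $I_\ell$, $f$ is the constant that makes its integral over these two pieces zero.

Let $h$ be a scalar function with integral zero that is constant on each piece and drops by more than $2\sup\|f\|_\infty$ from each piece to the next. With $\xi$ uniform on $[0,1]$, set
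$$\tilde z^i=f(\xi)+h(\xi)\mathbf 1 .$$
This vector has mean zero. Since $p(x)$ is a probability vector, the loss $p(x)^\top\tilde z^i$ on any piece exceeds the loss on every later piece, for every $x$. A tail at level $\theta_\ell$ therefore consists of all pieces before $I_\ell$, together with a maximizing portion of $I_\ell$ of mass $\delta_\ell$. The integral of $f$ before $I_\ell$ vanishes, so (5) gives
$$G_i^Q(\theta_\ell,x)=G_i^{\mathcal F}(\theta_\ell,x)+\int_0^{\theta_\ell}h .$$

Use the same $\xi$ for all players. For a box, each player contributes at most $k(d+1)$ breakpoints, which gives the bound on the support. ∎

The proof of Theorem 4.1 rests on the following description of imitating priors for one decision maker.

**Lemma A.1.** *Let $Y$ be an integrable random vector in $\mathbb R^n$ with $n\ge3$. Let $0<\varepsilon<1$ and $\tau>0$, and suppose that*
$$T_\varepsilon(u^\top Y)=\tau\|u\|_\infty+\kappa\qquad\text{for all }u\in S_n .$$
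*Then there are $b\in\mathbb R^n$ and $\delta\ne0$ with the properties below. Here $t=\tau/\delta$, $z_j=b+te_j$ and $q=\bar b+t/n$. The event $A$ is $\{\bar Y>q\}$ if $\delta>0$, and $\{\bar Y\ge q\}$ if $\delta<0$.*

*(a) $\Pr[Y=z_j]\ge|\delta|$ for every $j$.*

*(b) If $u\in S_n$ has at least two maximal coordinates, then $u^\top Y$ has the unique threshold $u^\top b+t\|u\|_\infty$. In particular, $q$ is the unique threshold of $\bar Y$.*

*(c) Almost surely $(\bar Y-q)/t\notin(0,1/6)$. Moreover, $\Pr[A]=\varepsilon-\delta$ and $\mathbb E[Y1_A]+\delta b=\kappa\mathbf 1$.*

*(d) If $\zeta$ is a threshold of $Y_1$, then almost surely $Y_1\ge\zeta$ on $\{\bar Y>q\}$ and $Y_1\le\zeta$ on $\{\bar Y<q\}$.*

*(e) Two different levels that satisfy the hypothesis with the same $Y$ and $\tau$ have different values of $q$.*

**Proof.** Let $\mu$ be the law of $Y$. We regard tails as measures $\nu$ with $0\le\nu\le\mu$, and write $[z]$ for the unit mass at $z$. Let $C_j$ be the set of $u\in S_n$ whose $j$th coordinate is maximal.

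Choose a tail $\nu_j$ for a point in the relative interior of $C_j$. The linear function $u\mapsto\int u^\top z\,d\nu_j$ is at most $\tau u_j+\kappa$ on $C_j$, with equality at that point. Hence equality holds throughout $C_j$. So $\nu_j$ is a tail for every $u\in C_j$, and
$$\int z\,d\nu_j=\tau e_j+\kappa\mathbf 1.\tag{6}$$

For $j\ne l$, the measures $\nu_j$ and $\nu_l$ are different tails for every $u\in C_j\cap C_l$. Their difference is therefore concentrated on a level set of $z\mapsto u^\top z$. Such vectors $u$ span the hyperplane $u_j=u_l$. Thus $\nu_j-\nu_l$ is concentrated on a line $\Lambda_{jl}$ parallel to $e_j-e_l$.

Take a third index $o$. Since $\nu_j-\nu_l=(\nu_j-\nu_o)+(\nu_o-\nu_l)$, this measure is concentrated on $\Lambda_{jl}\cap(\Lambda_{jo}\cup\Lambda_{ol})$, which has at most two points. It is nonzero and has total mass zero. So it consists of exactly two atoms with opposite masses.

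Now consider the measures $\nu_j-\nu_1$ for $j\ge2$. The difference of any two of them has only two atoms, and their lines have different directions. Hence any two share exactly one atom and give it the same mass. Pairwise intersecting two-point sets either have a common point or form a triangle. A triangle is impossible because the directions $e_j-e_1$ are linearly independent. Therefore
$$\nu_j-\nu_1=\delta([z_j]-[z_1])$$
for some $\delta\ne0$ and distinct points $z_1,\dots,z_n$. By (6), $z_j=b+te_j$ for some $b$.

Part (a) follows from $|\nu_j-\nu_l|\le\mu$. Part (b) follows because two tails differ at $z_j$. Part (d) holds because $\nu_1$ is a tail for both $Y_1$ and $\bar Y$.

For (c), put $\nu_0=\nu_j-\delta[z_j]$, which does not depend on $j$. Suppose that $\delta>0$. Then $0\le\nu_0\le\nu_j$ for all $j$. Apply (b) to $u=(e_j+e_l)/2$. It shows that $\nu_0$-almost every $z$ satisfies $u^\top z\ge u^\top b+t/2$. Averaging over all pairs gives
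$$\bar z\ge\bar b+t/2=q+t\left(\tfrac12-\tfrac1n\right)\ge q+t/6 .$$
On the other hand, $\nu_1$ is a tail for $\bar Y$, so $\nu_0=\nu_1=\mu$ on $\{\bar z>q\}$. Thus $\nu_0$ is the restriction of $\mu$ to that set, and (c) follows from (6).

If $\delta<0$, then $0\le\mu-\nu_0\le\mu-\nu_j$. The same argument with reversed inequalities shows that $\mu-\nu_0$ is concentrated on $\{\bar z\le q+t/6\}$ and is the restriction of $\mu$ to $\{\bar z<q\}$. Again (c) follows.

For (e), suppose that $\delta>0$. On the hyperplane $\bar z=q$, the tail $\nu_j$ charges $z_j$ and nothing else. Hence $\mu$-almost every $z$ in this hyperplane satisfies $u^\top z\le\max_j u^\top z_j$ for all rational $u\in S_n$, and so for all $u\in S_n$. Taking $u$ near the uniform vector shows that $z\in\operatorname{conv}\{z_1,\dots,z_n\}$. If $\delta<0$, the same conclusion follows using $\mu-\nu_j$ and minima.

By (a), the pair $(\mu,q)$ therefore determines the set $\{z_1,\dots,z_n\}$. Among these points, the first coordinate equals $b_1+t$ once and $b_1$ at least twice. So $t$ is determined, and with it $\delta$, $A$ and $\varepsilon=\Pr[A]+\delta$. ∎

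**Proof of Theorem 4.1.** Let player $i$ have $n\ge3$ actions. Write $\tilde z^i$ as a matrix $Z$, with rows indexed by her actions $j$ and columns indexed by the opponents' pure profiles $o$. For a mixed profile $y$ of the opponents, let $\omega(y)$ be the induced distribution on columns, and put $Y(y)=Z\omega(y)$.

Suppose that $Q$ imitates $\mathcal F$ at $\theta_1<\dots<\theta_k$ in $J$. By (4), Lemma A.1 applies to $Y(y)$ at each level, with $\tau=\sigma\|\omega(y)\|_\infty$. It gives $b_\ell(y)$, $\delta_\ell(y)$, $t_\ell(y)$, $q_\ell(y)$ and $A_\ell(y)$. By (b) and (e),
$$q_1(y)>\dots>q_k(y).\tag{7}$$

*Step 1: the range used by a level.* Fix a pure profile $y^*$, so that $\tau=\sigma$ and $Y_1(y^*)$ is an entry of $Z$. Let $\zeta_\ell$ be a threshold of this entry at level $\theta_\ell$.

For $1<\ell<k$, the atoms $z_1$ and $z_2$ of level $\theta_\ell$ have coordinate average $q_\ell(y^*)$. By (7) and (d), their first coordinates lie in $[\zeta_{\ell+1},\zeta_{\ell-1}]$. These coordinates differ by $\sigma/|\delta_\ell(y^*)|$. Summing over $\ell$ gives
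$$\sum_{\ell=2}^{k-1}\frac{\sigma}{|\delta_\ell(y^*)|}\le2(\zeta_1-\zeta_k).\tag{8}$$
Each term is at least $\sigma$. The thresholds of a fixed random variable at levels in $J$ form a bounded set. So $k$ is bounded, which proves part 1.

In Steps 2 to 4, assume that $Q$ has range at most $R<\infty$. In Steps 2 and 3 we fix a level and drop the index $\ell$.

*Step 2: $\delta$ does not depend on $y$.* The map $y\mapsto Y(y)$ is continuous in the essential supremum norm. Unique thresholds are 1-Lipschitz in that norm. By (b), $q(y)$ is continuous. So is $t(y)$, because $t(y)(\frac12-\frac1n)$ equals the average of the thresholds for the vectors $(e_j+e_l)/2$, $j\neq l$, minus $q(y)$. Since $t(y)\ne0$, its sign is constant.

The random variable $(\bar Y(y)-q(y))/t(y)$ is thus continuous in $y$ in the same norm, and it avoids $(0,1/6)$ by (c). So the event that it is positive is locally constant in $y$, up to null sets. By connectedness it is constant. Depending on the fixed sign of $t$, this event is $A(y)$ or its complement. Hence neither $A$ nor $\delta=\theta-\Pr[A]$ depends on $y$.

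*Step 3: the probability used by a level.* Let $y^0$ be the uniform profile. We claim that
$$\Pr[\bar Y(y^0)=q(y^0)]\ge d|\delta|.\tag{9}$$
Let $E_{jo}$ denote a matrix unit, and put
$$X_{jo}=Z+\frac{\mathbb E[Z1_A]-\sigma E_{jo}}{\delta}.$$
Let $B_{jo}$ be the event that every column of $X_{jo}$ is a multiple of $\mathbf 1$. These $d$ events are disjoint, because the difference of two distinct matrix units has a nonconstant column.

Let $O_o$ be the relatively open set of profiles $y$ for which $\omega_o(y)$ is the unique largest coordinate of $\omega(y)$. Its closure contains $y^0$. For $y\in O_o$, the event $D(y)=\{Y(y)=z_j(y)\}$ has probability at least $|\delta|$ by (a). On this event, (c) gives
$$X_{jo}\,\omega(y)\in\mathbb R\mathbf 1 .$$
For an outcome outside $B_{jo}$, this is a polynomial condition on $y$ that fails at some pure profile. It therefore holds only on a null set of profiles. By Fubini's theorem, for almost every $y\in O_o$ we have $D(y)\subseteq B_{jo}$ up to a null event.

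Choose a sequence of such profiles converging to $y^0$. The event that infinitely many of the corresponding $D(y)$ occur has probability at least $|\delta|$. By continuity, it lies in $B_{jo}\cap\{\bar Y(y^0)=q(y^0)\}$ up to a null event. Summing over $(j,o)$ proves (9).

By (7), we have found $kd$ disjoint events of positive probability over all levels. A finitely supported prior has finite range, so part 3 follows.

*Step 4: the upper bound on $k^*$.* Let $k\ge3$. By (7), (9) and the definition of a threshold,
$$d\sum_{\ell=2}^{k-1}|\delta_\ell|\le\Pr[q_k(y^0)<\bar Y(y^0)<q_1(y^0)]\le\theta_k-\theta_1\le|J|.$$
Also $\zeta_1-\zeta_k\le R$. The Cauchy–Schwarz inequality and (8) give
$$(k-2)^2\le\Big(\sum_{\ell=2}^{k-1}|\delta_\ell|\Big)\Big(\sum_{\ell=2}^{k-1}\frac1{|\delta_\ell|}\Big)\le\frac{|J|}{d}\cdot\frac{2R}{\sigma}=\frac{4R|J|}{sd}.$$

*Step 5: the lower bound on $k^*$.* Given $k\ge1$, put
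$$\Delta=\frac{|J|}{k+1},\qquad\theta_\ell=\min J+\ell\Delta,\qquad\delta=\frac\Delta d,\qquad t=\frac\sigma\delta .$$
Define a random vector in $\mathbb R^d$ with

- mass $\theta_1-\delta$ at $0$;
- mass $\delta$ at $te_c-\frac{\ell t}2\mathbf 1$, for every action profile $c$ and every $\ell=1,\dots,k$ (we call these $d$ atoms group $\ell$);
- the remaining mass, $1-\max J+\delta$, at $-\frac{kt}2\mathbf 1$.

Fix $x$ and $\ell$. Put $p^*=\|p(x)\|_\infty$ and $\zeta=-\frac{\ell t}2+t\min\{p^*,\frac12\}$. The loss is at least $\zeta$ at $0$, on all earlier groups, and at a maximizing atom of group $\ell$. It is at most $\zeta$ at the other atoms of group $\ell$, since the second largest coordinate of $p(x)$ is at most $\min\{p^*,\frac12\}$. It is at most $\zeta$ on later groups, since $p^*-\frac12\le\min\{p^*,\frac12\}$, and also at the last atom.

The atoms listed first have total mass $\theta_\ell$, so they form a tail. Each complete group sums to a multiple of $\mathbf 1$. Hence $T_{\theta_\ell}$ equals $\delta tp^*=\sigma p^*$ plus a constant.

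The mean of this vector is a multiple of $\mathbf 1$. Subtract it, and use the result as $\tilde z^i$ for every player. By (4), this prior imitates $\mathcal F$ at $\theta_1,\dots,\theta_k$. Its range is
$$\frac{(k+1)t}2=\frac{sd(k+1)^2}{4|J|}.$$
Therefore $k^*(R)\ge\lfloor\sqrt{4R|J|/(sd)}\rfloor-1$, which completes part 2. ∎

**Lemma A.2.** *Let $Y$ be an integrable random vector. Suppose that $|T_\varepsilon(u^\top Y)-g(u)-\kappa(\varepsilon)|\le\eta$ for all $u\in S_n$ and $\varepsilon\in J$. Then, for some $\zeta$, all values of $\mathbb E(u^\top Y-\zeta)^+-g(u)$ on $S_n$ lie in an interval of length $2\eta/|J|$.*

**Proof.** Choose $\zeta$ so that $\kappa(\varepsilon)-\varepsilon\zeta$ has the same value at both ends of $J$. Let $C$ be its supremum on $J$.

The concave function $f_u(\varepsilon)=T_\varepsilon(u^\top Y)-\varepsilon\zeta$ changes by at most $2\eta$ between the ends of $J$. By concavity, its maximum on $[0,1]$ exceeds its maximum on $J$ by at most $2\eta(1-|J|)/|J|$. Its maximum on $J$ is within $\eta$ of $g(u)+C$. By (2),
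$$-\eta\le\mathbb E(u^\top Y-\zeta)^+-g(u)-C\le\eta+2\eta\,\frac{1-|J|}{|J|}.\qquad∎$$

**Proof of Theorem 4.2.** Fix pure strategies for the opponents and restrict player $i$ to three actions. Let $Y\in\mathbb R^3$ consist of the corresponding entries of $\tilde z^i$. Multiplying the hypothesis by $\varepsilon\le1$ shows that Lemma A.2 applies with $g(u)=\sigma\|u\|_\infty$.

Let $u^1,u^2,u^3$ be the permutations of $(0,\frac12,\frac12)$. For a function $F$ on $S_3$, put
$$\mathcal P(F)=\sum_jF(u^j)+3F\Big(\frac{u^1+u^2+u^3}3\Big)-2\sum_{j<l}F\Big(\frac{u^j+u^l}2\Big).$$
Popoviciu's inequality (1965) states that this expression is nonnegative for a convex function of one real variable and any three real arguments. Applying it to each outcome gives $\mathcal P(H)\ge0$ for $H(u)=\mathbb E(u^\top Y-\zeta)^+$.

On the other hand, $\mathcal P(g)=\sigma(\frac32+1-3)=-\sigma/2$. The positive coefficients of $\mathcal P$ sum to $6$ and the negative ones to $-6$. Lemma A.2 therefore gives
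$$\sigma/2\le\mathcal P(H-g)\le12\eta/|J|,$$
that is, $\eta\ge s|J|/48$. ∎

**Lemma A.3.** *Let $Y$ be an integrable random vector in $\mathbb R^n$, and let $u^0$ be in the relative interior of $S_n$. Let $D_\varepsilon\subset\mathbf 1^\perp$ be the subdifferential at $u^0$ of $u\mapsto T_\varepsilon(u^\top Y)$, relative to the simplex. Let $0<\varepsilon_-<\varepsilon_+<1$. Suppose that $D_{\varepsilon_\pm}=\{g_\pm\}$ and that $D_\varepsilon$ has more than one point for all $\varepsilon\in(\varepsilon_-,\varepsilon_+)$. Then*
$$D_{\varepsilon_-+\theta}=g_-+g_+-D_{\varepsilon_+-\theta}\qquad(0\le\theta\le\varepsilon_+-\varepsilon_-).$$

**Proof.** Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and put $L=(u^0)^\top Y$. By (2), $T_\varepsilon(u^\top Y)$ is the support function of the compact convex set of vectors $\mathbb E[\phi Y]$ with $\phi$ feasible. Hence
$$D_\varepsilon=\{\Pi\,\mathbb E[\phi Y]:\ \phi\text{ is a tail of }L\}.$$

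The tail is unique unless $\varepsilon$ lies in one of the disjoint open intervals $(\Pr[L>q],\Pr[L\ge q])$. So the connected set $(\varepsilon_-,\varepsilon_+)$ lies in one of them. There the tails are the functions $1_{\{L>q\}}+\psi$ with $0\le\psi\le1_{\{L=q\}}$ and $\mathbb E\psi=\varepsilon-\Pr[L>q]$.

At any level in this open interval, $D_\varepsilon$ is a single point exactly when $\Pi Y$ is almost surely constant on $\{L=q\}$. Indeed, the choice of $\psi$ that is constant on $\{L=q\}$ can be perturbed in every bounded direction of mean zero supported there. This condition does not depend on the level, so the open interval equals $(\varepsilon_-,\varepsilon_+)$. The map $\psi\mapsto1_{\{L=q\}}-\psi$ now gives the identity. ∎

**Proof of Proposition 5.1.** Suppose that the condition holds. We use the classical comonotone two-point distribution. Let $\xi$ be uniform on $[0,1]$. Set $\tilde z^i_c=\alpha^i_c$ if $\xi<\beta^i_c/(\alpha^i_c+\beta^i_c)$, and $\tilde z^i_c=-\beta^i_c$ otherwise. Every loss is nonincreasing in $\xi$, so $1_{\{\xi<\varepsilon\}}$ attains the maximum in (2). By (3),
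$$G_i^Q(\varepsilon,x)=p(x)^\top w^i(\varepsilon)=G_i^{\mathcal F}(\varepsilon,x).$$

Now suppose that the condition fails for player $i$, who has $n\ge3$ actions. Let $W_j(\varepsilon)$ be the sum of $w^i_c(\varepsilon)$ over the profiles in which she plays $j$. The function $\chi(\varepsilon)=\sum_jW_j(\varepsilon)-\sigma$ is concave and is negative at $0$ and $1$. So it is positive exactly on an interval $(\varepsilon_-,\varepsilon_+)$ with endpoints in $(0,1)$.

Let the opponents play uniformly, and let $u^0$ be uniform. By (3), the subdifferential of $G_i^{\mathcal F}$ with respect to $x^i$ at $u^0$ is
$$D_\varepsilon=\frac nd\,\Pi\big\{v\in\mathbb R^n:\ 0\le v\le W(\varepsilon),\ \mathbf 1^\top v=\sigma\big\}\qquad(\varepsilon_-\le\varepsilon\le\varepsilon_+).$$
It is a single point at the endpoints and has more than one point between them. Near either endpoint, $0<\chi(\varepsilon)\le\min_jW_j(\varepsilon)$, and the set in braces is $W(\varepsilon)-\chi(\varepsilon)S_n$.

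If a prior imitated $\mathcal F$ at all levels, Lemma A.3 would make $S_n$ a translate of a positive multiple of $-S_n$. This is false for $n\ge3$. ∎

**Proof of Proposition 5.2.** Let $r'$ be the conjugate exponent. By Lemma 3.2, $G_i^{\mathcal F}(\varepsilon,x)=\sigma\prod_j\|x^j\|_{r'}$ on $J$.

*Sufficiency.* The unit ball of $\ell_r^n$ is a zonoid if $r\ge2$ or $n=2$ (Bolker, 1969). Equivalently, there is a symmetric integrable random vector $\xi$ with $\mathbb E|u^\top\xi|=\|u\|_{r'}$ for all $u$. Take independent vectors $\xi^1,\dots,\xi^N$ of this kind, one for each player.

With probability $s/\rho$, let every block of $\tilde z$ equal $\rho\,\xi^1\otimes\dots\otimes\xi^N$. Otherwise let $\tilde z=0$. Each loss $L$ is symmetric and has threshold $0$ at every level in $J$. Hence
$$T_\varepsilon(L)=\tfrac12\mathbb E|L|=\sigma\prod_j\|x^j\|_{r'} .$$

*Necessity.* Let $r'>2$, and suppose that a prior imitates $\mathcal F$ on $J$ while some player has at least three actions. Restrict her to three actions and fix pure strategies for the opponents. Apply Lemma A.2 with $\eta=0$, put $X=Y-\zeta\mathbf 1$, and extend by homogeneity. For some constant $C$,
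$$\mathbb E(u^\top X)^+=\sigma\|u\|_{r'}+C\,\mathbf 1^\top u\qquad(u\in\mathbb R^3_+).\tag{10}$$

Set $u_3=1$, take the second difference at $u_1=0,h,2h$, and integrate over $u_2\in[0,M]$. Since $r'>2$, the right side gives $o(h^2)$ as $h\downarrow0$. The left side gives
$$\mathbb E\int_0^M\big(h|X_1|-|hX_1+u_2X_2+X_3|\big)^+\,du_2 .$$
If $X_2\ne0$ and $0<-X_3/X_2<M$, the integral equals $h^2X_1^2/|X_2|$ for small $h$. By Fatou's lemma, and since $M$ is arbitrary, $X_2X_3<0$ implies $X_1=0$ almost surely. The same holds after permuting coordinates.

Thus, almost surely, $X$ has a zero coordinate or its coordinates all have the same sign. In both cases the third mixed difference of $(u^\top X)^+$ over $\{0,1\}^3$ is zero. For the right side of (10), this difference is $\sigma(3^\theta-3\cdot2^\theta+3)$, where $\theta=1/r'\in[0,\frac12)$. It equals $\sigma$ if $\theta=0$. It is also positive if $\theta>0$, because $z^\theta$ has a positive third derivative. This is a contradiction. ∎

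**Proof of Proposition 5.3.** Fix a player and pure strategies for her opponents, and let $Y$ consist of the corresponding entries of $\tilde z$. The derivation of (6) needs only $n\ge2$. For $l\ne j$ it gives
$$\sigma=\int e_j^\top z\;d(\nu_j-\nu_l)\le\mathbb E|Y_j| .$$
Summing over all $Nd$ payoff entries proves the claim. ∎
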